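# Decentralized Adaptive Manipulation by Robots That Take Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ robots that carry an unknown rigid body under gravity with the decentralized adaptive controller of Culbertson, Slotine and Schwager. We ask what happens when robots stop working and later return with the estimates they had. Call the family of subteams that may be on duty a *roster*, and call it *consistent* if the robots can be given real shares that sum to one on every subteam. On a consistent roster, all signals stay bounded and the composite tracking error vanishes under every schedule. On an inconsistent roster, no causal controller with uniformly continuous force commands can bring the payload to rest under every schedule. Moreover, from any initial state, some rapidly switching schedule from such a roster makes the forces of a hovering adaptive team unbounded. If a hovering team instead starts from zero mass estimates and settles before each handover, the largest possible force at a handover is $N^{(1/2+o(1))N}$ payload weights. Finally, if exactly one robot rests at a time, in a sufficiently slow periodic rotation along an exciting trajectory, then every robot learns its own attachment point, which a fixed team cannot do in general.

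## I. Introduction

A team that carries a load for a long time will not always be at full strength. Robots pause to cool their motors or recover from a fault, and then go back to work. One reason to use a team is that the others can cover for them.

The controller of [1] appears well suited to this. Its agents need to know neither the payload, nor their attachment points, nor the size of the team. The loss of an agent amounts to a restart with new parameters, so finitely many losses do not prevent convergence. In this work, we ask what happens if the agents keep coming back.

The answer depends on constants that enter [1] only as a proof device, the load shares $\alpha_i$. We show that the controller is bounded and convergent for all schedules and trajectories exactly when one choice of shares, possibly negative, fits every subteam that may be on duty. No causal controller with uniformly continuous force commands can bring the payload to rest under all schedules of any other roster, even if it is centralized and knows the payload.

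This condition separates two cases that look alike. If *at most* one robot is out at a time, rapid switching can make the forces on a hovering payload unbounded. If *exactly* one robot is out at a time, every schedule is safe. Along an exciting trajectory, a slow rotation then gives each robot its own attachment point and an equal share of the load. This overcomes the lack of persistent excitation that [1] identifies for a fixed team.

We also determine how large the forces at handovers can become when a hovering team starts from zero mass estimates and settles before each change. They are bounded for every roster, but the worst case is $N^{(1/2+o(1))N}$ times the weight of the payload. The upper bound comes from a common Lyapunov function for projections taken in arbitrary order.

## II. Prior Work

The controller of [1] extends the Slotine–Li design [2] to a team. Unlike earlier adaptive schemes such as [3], it also adapts the grasp geometry. Both [1] and the aerospace application [4] simulate the permanent loss of agents, and neither treats their return. Attachment points can be identified by comparing measurements taken at different grasps [5], whereas our agents see only the common measurement.

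There is a separate literature on adaptive compensation of actuator failures. Tao, Joshi and Ma [6] obtain asymptotic tracking after finitely many failures. Wang and Wen [7] allow infinitely many, using parameter projection to obtain boundedness and a mean-square error bound. We characterize the failure patterns under which the error vanishes despite infinitely many changes. Decentralized integrators are also known to drift under measurement bias [8]. The divergence found here occurs with exact, shared measurements.

When each subteam settles, the mass estimates undergo successive projections onto hyperplanes, as in Kaczmarz's method. Aharoni, Duchet and Wajnryb [9] proved that such sequences are bounded for any finite family of hyperplanes, and Meshulam [10] extended this to affine subspaces. Quantitative results for related iterations appear in [11], [12]. We know of no earlier bound with the sharp exponent for $0/1$ normals. Our proof weights subspaces by lattice volume, a device used in Hamiltonian perturbation theory by Pöschel [13]. The matching lower bound rests on the ill-conditioned matrices of Alon and Vu [14].

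## III. Problem Statement

The body has pose $q=(x,R)\in\mathbb R^3\times SO(3)$, where $x$ is the position of the measurement point, and world-frame velocity $\dot q=(\dot x,\omega)$. Its parameters $o=(m,h,J)\in\mathbb R^{10}$ are its mass and its body-frame first moment and inertia about that point. Gravity is $-ge$, where $g>0$ and $e$ is a unit vector. Agent $i$ is attached at $r_i$, commands a wrench $\tau_i$, and has *activity* $a_i(t)$, equal to one while it works and zero while it rests. The dynamics are

$$
H\ddot q+C\dot q+G=\sum_{i=1}^N a_iM(r_i)\tau_i,\qquad 
M(r)=\begin{bmatrix}I&0\\(Rr)^\times&I\end{bmatrix},\tag{1}
$$

with $H$ and $C$ as in [1], and $G$ the gravity term.

The desired trajectory $q_d=(x_d,R_d)$ is bounded, with bounded velocity, acceleration and jerk. The task is *hovering* if $q_d$ is constant. For $\lambda>0$, define

$$
\tilde x=x-x_d,\qquad R_e=R_d^TR,\qquad \eta=\tfrac12R_d(R_e-R_e^T)^\vee,
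$$

$$
\dot q_r=(\dot x_r,\omega_r)=\dot q_d-\lambda(\tilde x,\eta),\qquad s=(s_\ell,\sigma)=\dot q-\dot q_r .
$$

Here $s$ is the composite error. Let the regressor $Y$ be given by $Yo=H\ddot q_r+C\dot q_r+G$. Each agent runs

$$
F_i=Y\hat o_i-K_Ds,\qquad \tau_i=M(\hat r_i)^{-1}F_i,\tag{2}
$$

$$
\dot{\hat o}_i=-a_i\Gamma_oY^Ts,\qquad \dot{\hat r}_i=-a_i\Gamma_rR^T(\sigma\times f_i).\tag{3}
$$

The gains $K_D,\Gamma_o,\Gamma_r$ are symmetric positive definite, and $f_i$ is the force part of $F_i$, which is also that of $\tau_i$. With $a_i\equiv1$ this is the controller of [1]. A resting agent applies nothing and keeps its estimates.

A *crew* is a nonempty set $A$ of agents, with indicator vector $\mathbf 1_A$. A *roster* $\mathcal A$ is a family of crews in which every agent appears. A *schedule* is a right-continuous function $a(t)\in\{\mathbf 1_A:A\in\mathcal A\}$ with finitely many jumps in each bounded interval. We call the jumps *handovers* and the intervals of constancy *shifts*.

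**Problem 1.** Determine the rosters on which the team tracks under every schedule, how large its forces can become, and what each agent learns.

## IV. Preliminaries

### A. Consistent Rosters

**Definition 1.** A roster is *consistent* if there are *shares* $\alpha\in\mathbb R^N$ with $\sum_{i\in A}\alpha_i=1$ for all $A\in\mathcal A$. It is *spanning* if the vectors $\mathbf 1_A$ span $\mathbb R^N$.

A consistent spanning roster has unique shares. For $N\ge2$, the roster in which exactly one agent rests is consistent and spanning, with $\alpha_i=1/(N-1)$. Adding the full team makes it inconsistent.

### B. Closed-Loop Dynamics

The matrix $H$ is positive definite, uniformly in $R$, and $\dot H-2C$ is skew-symmetric [1, Appendix]. With $b=\ddot x_r+ge$, the regressor is

$$
Yo=\begin{bmatrix}
mb+\dot\omega_r\times Rh+\omega\times(\omega_r\times Rh)\\
Rh\times b+RJR^T\dot\omega_r+\omega\times RJR^T\omega_r+\omega\times(Rh\times\dot x_r)-\omega_r\times(Rh\times\dot x)
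\end{bmatrix}.\tag{4}
$$

Writing $\tilde r_i=\hat r_i-r_i$ and substituting (2) into (1) gives

$$
H\dot s+Cs+\Big(\sum_ia_i\Big)K_Ds=w,\qquad 
w=Y\Big(\sum_ia_i\hat o_i-o\Big)+\sum_ia_i\begin{bmatrix}0\\f_i\times R\tilde r_i\end{bmatrix}.\tag{5}
$$

Let $u=(\hat m_1,\dots,\hat m_N)/m$ collect the normalized mass estimates. Since all agents use the same vector $\Gamma_oY^Ts$,

$$
\dot u(t)\in\mathbb R\,a(t).\tag{6}
$$

The closed-loop vector field is affine in $a$, and we will also use it with fractional activities $a\in[0,1]^N$.

### C. Two Known Results

We use the Lie–Trotter formula [15, Sec. 4.1] in the following form. Take finitely many smooth vector fields $X_j$ and positive weights $p_j$ with sum one, and suppose a solution of $\sum_jp_jX_j$ exists on $[0,T]$. From the same initial point, follow the fields in cyclic order for times $p_jT/n$, for $n$ rounds. The resulting curve converges to that solution uniformly on $[0,T]$ as $n\to\infty$.

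Next, let $\chi(n)$ be the largest absolute value of an entry of $B^{-1}$, over all invertible $n\times n$ matrices $B$ with entries in $\{0,1\}$. Alon and Vu [14] proved that

$$
\chi(n)=n^{(1/2+o(1))n}.\tag{7}
$$

## V. Tracking with Changing Crews

### A. Sufficiency of Consistency

We start from the Lyapunov-like function of [1], but allow any $\alpha\in\mathbb R^N$:

$$
V=\tfrac12s^THs+\tfrac12\sum_{i=1}^N\Big[(\hat o_i-\alpha_io)^T\Gamma_o^{-1}(\hat o_i-\alpha_io)+\tilde r_i^T\Gamma_r^{-1}\tilde r_i\Big].
$$

The sum includes resting agents, so $V$ does not jump at a handover. By (3), (5) and skew-symmetry,

$$
\dot V=-\Big(\sum_ia_i\Big)s^TK_Ds+(\alpha^Ta-1)\,s^TYo.\tag{8}
$$

Consistency is exactly the condition that removes the last term for every crew.

**Theorem 1.** *Let $a(t)\in[0,1]^N$ be piecewise constant, with $\sum_ia_i\ge1$ and $\alpha^Ta(t)=1$ for a fixed $\alpha$. This includes every schedule from a consistent roster. From every initial state, the state and the wrenches remain bounded, and*

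$$
s,\quad \tilde x,\quad \eta,\quad \dot q-\dot q_d,\quad \ddot q_r-\ddot q_d\ \longrightarrow\ 0 .
$$

*Proof.* Let $k_0$ be the least eigenvalue of $K_D$. By (8), $\dot V\le-k_0\|s\|^2$. Hence $s$ and the estimates are bounded, and $s\in L^2$. Since $\dot{\tilde x}=-\lambda\tilde x+s_\ell$, the error $\tilde x$ is bounded. So are $\dot q_r$, $\dot q$, $\ddot q_r$, $Y$ and the wrenches, in that order. By (5), $\dot s$ is bounded, so Barbalat's lemma gives $s\to0$. It follows that $\tilde x,\dot{\tilde x}\to0$.

For the attitude, the function $U=\tfrac12\operatorname{tr}(I-R_e)\in[0,2]$ satisfies

$$
\dot U=\sigma^T\eta-\lambda\|\eta\|^2\le\frac{\|\sigma\|^2}{2\lambda}-\frac\lambda2\|\eta\|^2 .
$$

Thus $\eta\in L^2$, and since $\dot\eta$ is bounded, $\eta\to0$. Then $\omega-\omega_d=\sigma-\lambda\eta\to0$, so $\dot R_e\to0$ and $\dot\eta\to0$. This gives the last two limits. ∎

Since $\|\eta\|$ is the sine of the attitude error angle, that angle tends to $0$ or $\pi$, as it does for a fixed team. The limit is $0$ whenever $U(0)+V(0)/(4\lambda k_0)<2$, because $\dot U\le\|\sigma\|^2/(4\lambda)$. We make no claim about the size of the set of states that end at a half-turn. The results below hold for either limit.

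With a positive lower bound on shift lengths, we can also identify the limiting forces. The proof is in the Appendix.

**Lemma 1.** *In Theorem 1, suppose every shift lasts at least $T>0$. Then $w\to0$. In hovering, $f_i-mg\,u_ie\to0$ for every $i$, and $a^Tu\to1$.*

A constant activity $a$ with $\sum_ia_i\ge1$ meets these hypotheses with $\alpha=a/\|a\|^2$. Solutions therefore exist for all time under every schedule. In hovering, (6) and Lemma 1 show that a constant activity performs an orthogonal projection:

$$
u(t)\to\Pi_au(0),\qquad \Pi_av=v+\frac{1-a^Tv}{\|a\|^2}\,a.\tag{9}
$$

This holds for the full nonlinear system, whatever the other parameter errors are.

### B. Necessity for Other Controllers

We next ask whether a different design could handle more rosters. Fix a payload and an initial state. A *continuous policy* is any rule for commanding wrenches such that each force $f_i(t)$ depends only on the schedule before time $t$, and is uniformly continuous in $t$ under each schedule considered. The policy may be centralized and may know every parameter. On a consistent roster, (2)–(3) is such a policy by Theorem 1.

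**Theorem 2.** *Fix $T>0$. Suppose a continuous policy achieves $\dot q\to0$ under every schedule from $\mathcal A$ with handovers only at multiples of $T$. Then $\mathcal A$ is consistent. If $\mathcal A$ is also spanning, then under one such schedule*

$$
\limsup_{t\to\infty}\,a_i(t)\|f_i(t)\|\ge|\alpha_i|\,mg\qquad\text{for every } i .
$$

*Proof.* Put $y_i=e^Tf_i/(mg)$ and $\Delta=\max_{A\in\mathcal A}|\mathbf 1_A^Ty-1|$. The center of mass has vertical acceleration $g(a^Ty-1)$, and its velocity tends to zero. Integrate over $[nT,nT+\delta]$, let $n\to\infty$, and then let $\delta\to0$. By uniform continuity, every schedule in the statement satisfies

$$
a(nT)^Ty(nT)\to1.\tag{10}
$$

By causality, we may build a schedule recursively. Start a counter at $j=1$. At time $nT$, if $\Delta\ge1/j$, choose a crew that attains $\Delta$. Otherwise choose the $j$th crew in a cyclic listing of $\mathcal A$, set $t_j=nT$, and increase $j$.

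If the counter stopped increasing, (10) would fail. Hence every $t_j$ is defined, and $\Delta(t_j)\to0$. The all-ones vector therefore lies in the closure of the range of the linear map $y\mapsto(\mathbf 1_A^Ty)_{A\in\mathcal A}$. This range is closed, so $\mathcal A$ is consistent.

For a spanning roster the map is injective, so $y(t_j)\to\alpha$. Every agent works at infinitely many of the times $t_j$, which proves the bound. ∎

## VI. Growth of Internal Forces

### A. Divergence on Inconsistent Rosters

On an inconsistent roster, one might expect only a recurring, bounded transient. In fact, the agents can learn to push against each other without limit.

Let $\mathcal P$ be the convex hull of the vectors $\mathbf 1_A$. Rapid switching realizes the projection (9) for any $a$ in its relative interior. The following lemma is proved in the Appendix.

**Lemma 2.** *In hovering, fix an initial state, a point $a$ in the relative interior of $\mathcal P$, and $\varepsilon>0$. There is a finite schedule along which $s$ stays within $\varepsilon$ of its value under the constant activity $a$. Throughout a final interval of this schedule, in which every crew works,*

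$$
\|u-\Pi_au(0)\|<\varepsilon,\qquad \|s\|<\varepsilon,\qquad \|f_i-mg\,u_ie\|<\varepsilon\quad\text{for all }i.
$$

We will move $a$ around a small closed loop, and show that each circuit displaces $u$ by a definite amount.

**Theorem 3.** *Let $\mathcal A$ be inconsistent, and let the task be hovering. For every payload, choice of gains and initial state, the following hold.*

*(a) There is a schedule under which some applied force $a_if_i$ is unbounded.*

*(b) Suppose in addition that $h=0$, that $K_D$ and $\Gamma_o$ are diagonal, and that initially $R=R_d$, $\omega=0$, $\hat h_i=0$ and $\hat r_i=r_i$ for all $i$. Then the schedule in (a) can be chosen so that $s\to0$.*

*(c) If the schedule is an irreducible continuous-time Markov chain on $\mathcal A$, the closed-loop state is almost surely unbounded.*

*Proof.* (a) Let $L$ be the span of $\mathcal P$. An inconsistent roster has at least two crews, so $\dim L\ge2$. The affine hull of $\mathcal P$ contains the origin, since otherwise its nearest point $p$ to the origin would give shares $p/\|p\|^2$. Hence $\mathcal P$ has nonempty interior in $L$.

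We can therefore choose orthonormal $\nu_0,\nu_1\in L$ and numbers $\theta_0>0$ and $0<c_1<c_2$ such that this interior contains

$$
a(\theta,c)=\nu(\theta)/c,\qquad \nu(\theta)=\nu_0\cos\theta+\nu_1\sin\theta,
$$

for all $(\theta,c)\in[0,\theta_0]\times[c_1,c_2]$.

The projection $\Pi_{a(\theta,c)}$ sets $\nu(\theta)^Tv$ equal to $c$ and preserves all orthogonal components of $v$. After this projection, put $z=\nu'(\theta)^Tv$. Since $\nu'(\theta+\delta)=\nu'(\theta)\cos\delta-\nu(\theta)\sin\delta$, a further projection at $(\theta+\delta,c')$ produces

$$
z^+=z\cos\delta-c\sin\delta.\tag{11}
$$

Now traverse the rectangle

$$
(0,c_1)\to(\theta_0,c_1)\to(\theta_0,c_2)\to(0,c_2)\to(0,c_1)
$$

with $n$ equal steps on each side, projecting at each step. By (11), the second and fourth sides leave $z$ unchanged. As $n\to\infty$ we have $\cos^n(\theta_0/n)\to1$, so the first and third sides change $z$ by $-c_1\theta_0+o(1)$ and $c_2\theta_0+o(1)$. For large $n$, the circuit thus increases $z$ by at least $(c_2-c_1)\theta_0/2$. Equation (11) also bounds $\|v\|$ along the circuit independently of $n$.

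Start with one projection at $(0,c_1)$, and repeat the circuit forever, choosing $n$ large enough each time. This gives activities $a^k$ and points $v^k=\Pi_{a^k}v^{k-1}$, with $v^0=u(0)$, such that

$$
\sup_k\|v^k\|=\infty,\qquad \|a^k-a^{k-1}\|\,(1+\|v^{k-1}\|)\to0.\tag{12}
$$

In stage $k$ of the schedule, apply Lemma 2 from the current state, with $a=a^k$ and $\varepsilon=2^{-k}$. Projections are nonexpansive, so $\|u-v^k\|<1$ on the final interval of stage $k$. Every agent works during that interval, with force within $2^{-k}$ of $mg\,u_ie$. By (12), some applied force is unbounded.

(b) By (3)–(5), the stated initial conditions persist under any activity. Let $\gamma$ be the mass entry of $\Gamma_o$, and $K_F$ the force block of $K_D$. For constant $a$,

$$
m\dot s_\ell=-\Big(\sum_ia_i\Big)K_Fs_\ell+m(a^Tu-1)b,\qquad m\,a^T\dot u=-\gamma\|a\|^2b^Ts_\ell .
$$

Hence the function

$$
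V^*=\frac m2\|s\|^2+\frac{m^2(a^Tu-1)^2}{2\gamma\|a\|^2}
$$

is nonincreasing under that constant activity.

At the start of stage $k\ge2$, we have $\|s\|<2^{1-k}$, $|(a^{k-1})^Tu-1|\le\sqrt N\,2^{1-k}$ and $\|u\|\le1+\|v^{k-1}\|$. Also $\|a^k\|^2\ge1/N$. By (12), the initial value of $V^*$ for $a=a^k$ tends to zero with $k$. Under the constant activity $a^k$, the error $s$ is therefore uniformly small. By Lemma 2, the switched error differs from it by at most $2^{-k}$ during stage $k$. Thus $s\to0$.

(c) Fix a compact set $\mathcal K$ of states. The forces are bounded on $\mathcal K$, so by (a), each state in $\mathcal K$ is driven out of it by some finite schedule. By Gronwall's inequality, the same holds for nearby states, and for all schedules that differ from this one on a set of times of sufficiently small measure.

From any initial crew, the chain produces such a schedule with positive probability, since it can pass through intermediate crews arbitrarily quickly. By compactness, there are $T,p>0$ such that the state leaves $\mathcal K$ within time $T$ with probability at least $p$, from any state in $\mathcal K$ and any crew. It stays in $\mathcal K$ until time $nT$ with probability at most $(1-p)^n$. Exhausting the state space by countably many compact sets completes the proof. ∎

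Part (b) shows that the forces can diverge while the payload converges to its target. Part (c) shows that the loss of boundedness needs no adversary, although it gives no useful time scale.

### B. The Worst Case for Settled Handovers

The construction above relies on arbitrarily short shifts. We now let each crew settle first. In hovering, call a handover *settled* if the outgoing crew $A$ satisfies

$$
|\mathbf 1_A^Tu-1|\le1,\qquad \|f_i-mg\,u_ie\|\le mg\quad(i\in A).
$$

By Lemma 1, every sufficiently long shift ends in a settled handover, where the required length may depend on the state.

Let $W_N$ be the supremum of $\|f_i\|/(mg)$ over handover times and agents in the outgoing crew. It is taken over all payloads, gains and rosters on $N$ agents, all initial states with $u(0)=0$, and all hovering schedules whose handovers are settled.

By (6), the values of $u$ at handovers form a path whose steps are parallel to $0/1$ vectors and end in fixed slabs. The next lemma bounds every such path.

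**Lemma 3.** *Let $\mathcal S$ be a finite nonempty set of nonzero vectors in $\mathbb Z^N$, each of length at most $\kappa$. Suppose that for every $k\ge1$ there is $a^k\in\mathcal S$ with*

$$
v^k-v^{k-1}\in\mathbb R\,a^k,\qquad |(a^k)^Tv^k|\le1 .
$$

*Then $\|v^k\|\le\|v^0\|+N\kappa^{N-1}$ for all $k$.*

*Proof.* Let $E$ range over the subspaces spanned by subsets of $\mathcal S$, including $\{0\}$. For $d=\dim E$, let $\operatorname{vol}E$ be the least $d$-dimensional volume of a parallelepiped spanned by a basis of $E$ taken from $\mathcal S$. Set $\operatorname{vol}\{0\}=1$. Gram determinants of these bases are positive integers, so $1\le\operatorname{vol}E\le\kappa^d$. Define

$$
\rho_E=\frac{d\,\kappa^{d-1}}{\operatorname{vol}E},\qquad 
\Phi(v)=\max_E\big\{\operatorname{dist}(v,E)^2+\rho_E^2\big\}.
$$

If $a\in\mathcal S\setminus E$, put $E'=E+\mathbb Ra$ and $\delta=\operatorname{dist}(a,E)$. Then $\operatorname{vol}E'\le\delta\operatorname{vol}E$, and so

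$$
\delta\rho_{E'}\ge\frac{(d+1)\kappa^d}{\operatorname{vol}E}\ge\kappa\rho_E+1.\tag{13}
$$

We show that $\Phi(v^k)\le\Phi(v^{k-1})$. Write $v=v^k$ and $a=a^k$, and let $E$ have the largest dimension among the subspaces that attain $\Phi(v)$. Comparing $E$ with $\{0\}$ shows that the orthogonal projection of $v$ onto $E$ has length at most $\rho_E$.

Suppose $a\notin E$, and write $a=a'+a''$ with $a'\in E$ and $a''\perp E$. Then $\|a''\|=\delta$ and

$$
|a''^Tv|\le|a^Tv|+|a'^Tv|\le1+\|a'\|\rho_E .
$$

Using $\|a'\|^2+\delta^2\le\kappa^2$ and (13), we obtain

$$
(a''^Tv)^2+\delta^2\rho_E^2\le(1+\kappa\rho_E)^2\le\delta^2\rho_{E'}^2 .
$$

Since $\operatorname{dist}(v,E)^2=\operatorname{dist}(v,E')^2+(a''^Tv)^2/\delta^2$, the larger subspace $E'$ also attains $\Phi(v)$. This contradicts the choice of $E$.

Hence $a\in E$, so $v^{k-1}$ and $v^k$ are equally far from $E$, and $\Phi(v^k)\le\Phi(v^{k-1})$. We conclude that

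$$
\|v^k\|^2\le\Phi(v^k)\le\Phi(v^0)\le\|v^0\|^2+(N\kappa^{N-1})^2 .\qquad∎
$$

We can now determine the growth rate of the worst case.

**Theorem 4.** *For $N\ge2$,*

$$
\chi(N-1)\le W_N\le2N^{(N+1)/2}+1,
$$

*and hence $W_N=N^{(1/2+o(1))N}$. The lower bound holds on a single consistent spanning roster, for every payload and choice of gains.*

*Proof.* For the upper bound, let $t_k$ be the handover times and $t_0=0$. By (6) and settledness, Lemma 3 applies to $v^k=u(t_k)/2$ with $\kappa=\sqrt N$. Thus $\|u(t_k)\|\le2N^{(N+1)/2}$. Each outgoing agent has $\|f_i\|\le mg(|u_i|+1)$, which gives the bound.

For the lower bound, take an invertible $0/1$ matrix $B$ of order $N-1$ such that column $k$ of $B^{-1}$ has an entry of absolute value $\chi(N-1)$. Let $B_l\subseteq\{1,\dots,N-1\}$ be the support of row $l$, and take the $N$ crews

$$
\{N\},\qquad B_k,\qquad B_l\cup\{N\}\quad(l\ne k).
$$

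Their share equations say that $\alpha_N=1$ and that $(\alpha_1,\dots,\alpha_{N-1})$ is column $k$ of $B^{-1}$. The roster is therefore consistent and spanning.

Use these crews in cyclic order, letting each shift last at least one time unit and end in a settled handover. Lemma 1 gives $a^Tu\to1$. During a shift $u$ moves only along $a$, so its displacement over a shift tends to zero. Comparing $N$ consecutive shifts shows that $\mathbf 1_A^Tu\to1$ for every crew. Hence $u\to\alpha$ and $f_i\to\alpha_i\,mg\,e$. Every agent belongs to infinitely many outgoing crews, so $W_N\ge\chi(N-1)$. The growth rate follows from (7). ∎

These forces are not an artifact of the adaptation law. By Theorem 2, any continuous policy that brings the payload to rest under all schedules of this roster must approach forces at least as large on one of them.

Large shares also arise when almost everyone is working. Label $N=2n+1$ agents $0,\pm1,\dots,\pm n$, with $n\ge2$. Allow the full team, and allow any one of the following sets to rest:

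$$
\{j,-j\}\ \ (1\le j\le n),\qquad\{0,-1\},\qquad\{0,-2\},\qquad\{j,\,j+1,\,-(j+2)\}\ \ (1\le j\le n-2).
$$

The total share must be one, and each resting set must have share zero. The unique solution has $\alpha_0=1$, with $\alpha_j=-\alpha_{-j}$ equal to the $j$th Fibonacci number. With 31 robots, of which at least 28 always work, one robot ends up lifting 610 times the weight of the payload under the cyclic schedule above.

## VII. Recovery of Persistent Excitation

A fixed team cannot in general identify its individual parameters. The differences $\hat o_i-\hat o_j$ never change. Agents with identical initial estimates keep identical values of $\hat r_i$, wherever they are attached. More generally, if a roster is not spanning, a nonzero vector $\beta$ orthogonal to all crews gives a conserved quantity $\sum_i\beta_i\hat o_i$.

Spanning rosters remove this obstruction. For a constant $Q\in SO(3)$, put $R^Q=R_dQ$, and define the linear maps

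$$
Z^Q(t)(m',h')=m'(\ddot x_d+ge)+\ddot R^Qh',
$$

$$
X^Q(t)(J',r')=\frac d{dt}\big(R^QJ'(R^Q)^T\omega_d\big)+f^Q\times R^Qr',\qquad f^Q=Z^Q(m,h).
$$

Here $J'$ is symmetric. These maps are force and torque regressors for a single agent. The rotation $Q$ accounts for either attitude limit in Theorem 1.

**Definition 2.** The trajectory is *$T$-exciting* if the Gram matrices $\int_t^{t+T}(Z^Q)^TZ^Q$ and $\int_t^{t+T}(X^Q)^TX^Q$ are positive definite, uniformly in $t$ and $Q$.

One trajectory can satisfy this condition for every payload. Take a smooth $T$-periodic trajectory that has a given attitude and $\omega_d=0$ at five instants. At two of them, let $\dot\omega_d=0$ and let the vectors $\ddot x_d+ge$ be independent. At the other three, let the vectors $\dot\omega_d$ be independent. For vectors in the kernels of the Gram matrices, the first two instants force $m'=0$ and $r'=0$. The other three then force $h'=0$ and $J'=0$. Uniformity follows from periodicity and the compactness of $SO(3)$.

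**Theorem 5.** *Let the roster be consistent and spanning, and the trajectory $T$-exciting. Use a periodic schedule in which every crew appears and every shift lasts at least $T$. Then, from every initial state, $\hat o_i\to\alpha_io$ for all $i$, and $\hat r_i\to r_i$ whenever $\alpha_i\neq0$.*

*Proof.* By Theorem 1 and (3), the derivatives of $R_e$ and of all estimates tend to zero. Consider the window of two schedule periods that starts at time $t$. It contains an interval of length $T$ worked by each crew. As $t\to\infty$, we make a uniformly vanishing error on this window by freezing the estimates at time $t$ and evaluating (4) along $(x_d,R^Q)$, where $Q=R_e(t)$.

Write $\vartheta=(m,h)$. By Lemma 1, $w\to0$. While crew $A$ works, the force rows of $w$ give

$$
Z^Q\sum_{i\in A}(\hat\vartheta_i-\alpha_i\vartheta)=o(1).
$$

By excitation, the sum tends to zero for every crew. Since the crews span, $\hat\vartheta_i\to\alpha_i\vartheta$ for each agent.

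It follows that $f_i=\alpha_if^Q+o(1)$ on the window. The torque rows of $w$ now give

$$
X^Q\sum_{i\in A}\big(\hat J_i-\alpha_iJ,\ \alpha_i\tilde r_i\big)=o(1).
$$

Using excitation and spanning again, we obtain $\hat J_i\to\alpha_iJ$ and $\alpha_i\tilde r_i\to0$. ∎

In particular, let $N\ge2$ agents rest one at a time, each for time $T$, along a $T$-exciting trajectory. Then $\hat o_i\to o/(N-1)$ and $\hat r_i\to r_i$ for every agent, while $s\to0$. This uses no measurement beyond the common one, and the excitation condition does not depend on $N$.

## VIII. Concluding Remarks

When robots take turns, the load shares of [1] acquire a physical meaning. Their existence decides whether the team can track under every schedule. On a spanning roster they are unique, and they determine both the limiting forces under cyclic hovering schedules and what each robot learns under excitation. Keeping the crew size constant guarantees consistency, with equal shares.

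Several questions remain. Theorem 4 bounds forces at settled handovers, and does not cover torques or transients within a shift. We do not know whether a fixed minimum shift length keeps the state bounded on an inconsistent roster. Finally, our handovers are abrupt and unannounced. It would be useful to quantify the effect of brief overlaps between crews, and of the deadbands used in practice.

## Appendix: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Within a shift, (5) expresses $\dot s$ as a smooth function of the activity, the state and $q_d,\dot q_d,\ddot q_d$. The activity is constant there, and the other signals are bounded and Lipschitz in time. So $\dot s$ is Lipschitz on each shift, with a constant $c$ independent of the shift.

Fix $0<\delta<T/2$. Every time $t$ is an endpoint of an interval of length $\delta$ contained in its own shift. Therefore, for $t\ge\delta$,

$$
\|\dot s(t)\|\le\frac2\delta\sup_{t'\ge t-\delta}\|s(t')\|+c\,\delta,
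$$

where we use right derivatives at handovers. Letting $t\to\infty$ and then $\delta\to0$ gives $\dot s\to0$. Equation (5) then gives $w\to0$.

In hovering, Theorem 1 gives $\dot q,\dot q_r,\ddot q_r\to0$. The estimates are bounded, so (2) and (4) imply $f_i-mg\,u_ie\to0$. Likewise, the force rows of $w$ equal $mg(a^Tu-1)e+o(1)$, so $a^Tu\to1$. ∎

*Proof of Lemma 2.* Since $a$ is in the relative interior of $\mathcal P$, we can write $a=\sum_Ap_A\mathbf 1_A$ with every $p_A>0$ and $\sum_Ap_A=1$. In hovering the closed-loop vector fields are smooth and autonomous, and the field for $a$ is the same convex combination of the fields for the crews.

By Theorem 1, Lemma 1 and (9), the solution with constant activity $a$ satisfies the three required inequalities at some time $T>0$. They are strict, so they hold in a neighborhood of its state at that time. Apply the Lie–Trotter formula on $[0,T]$. For large $n$, the switched solution is uniformly as close as we wish to the constant-activity solution, and its entire last round lies in that neighborhood. Every crew works during that round. ∎
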